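\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=black]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Mining When a Majority Takes All:\\ Security Thresholds Are Crossed in Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for Bitcoin assume that every miner stays below a threshold share of mining power. We ask whether miners who choose their own investments stay below it.

We use the investment game of Arnosti and Weinberg, in which $n$ miners with commonly known linear costs compete for a prize of fixed value. We let rewards reflect strategic mining: they are proportional while no share exceeds a threshold $\tau\le 1/2$, and a miner with a majority takes everything. Our main results concern mixed equilibria.
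\begin{itemize}
\item Suppose that rewards change gradually above the threshold and that minority attacks have limited power, as in the Eyal--Sirer model with one selfish miner and $\gamma<1$. Then in \emph{every} equilibrium, some miner exceeds the threshold with probability at least a positive constant that depends on neither $n$ nor the costs.
\item Suppose that rewards are proportional all the way up to $\tau=1/2$. With identical costs, the least equilibrium probability of a majority miner is $\Theta(1/n)$. But if one miner has a cost advantage of at least $C/n$ over identical rivals, this probability is at least a positive constant in every equilibrium where the rivals use a common strategy.
\end{itemize}
We do not compute the constants.
\end{abstract}

\section{Introduction}\label{sec:intro}

Bitcoin is meant to keep a ledger that no single party controls. Analyses of its security take the distribution of mining power as given, and assume that nobody has too much of it. But mining power is for sale, so its distribution is an equilibrium outcome.

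Arnosti and Weinberg~\cite{AW} studied this outcome. When rewards are proportional to investment, the unique pure equilibrium is an oligopoly in which a cost advantage of $20\%$ over an active rival yields a share of at least $20\%$. Such an oligopoly can still satisfy the assumptions of the security analysis, and with many miners of similar cost it does so by a wide margin. However, rewards are proportional only \emph{because} those assumptions hold. A miner who buys enough hardware to violate them earns more than its share.

This paper includes that option in the investment game. It is easy to see that the oligopoly is then no longer an equilibrium: a miner with share $20\%$ earns a profit of $4\%$ of the prize, and could earn almost $36\%$ by buying a majority. The harder question is what takes its place. With $n$ identical miners, a takeover gains only about $2/n$. One might therefore expect a nearby equilibrium in which attacks are rare, and become rarer as the market grows. Our main results rule this out in two settings.

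\begin{itemize}
\item Theorem~\ref{thm:gradual} covers protocols in which the gains from attacking set in gradually and minority attacks have limited power. In every equilibrium, the threshold is crossed with probability bounded below, uniformly over the number of miners and their costs.
\item Theorem~\ref{thm:asym} covers an ideal protocol in which no minority can gain anything by attacking. If one miner has a cost advantage of $C/n$ or more over identical rivals who use a common strategy, then in equilibrium some miner holds a majority with probability bounded below.
\end{itemize}

As in~\cite{AW}, costs are linear and commonly known, and the value of the prize does not depend on who wins it.

\subsection{What Can a Large Miner Earn?}

Bitcoin pays miners for blocks on the longest chain, and adjusts its difficulty so that this chain grows at a fixed rate. A miner with more than half of the mining power can ignore all other blocks. Its own chain will be the longest, so it collects every reward.

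Smaller miners can also gain. Eyal and Sirer~\cite{ES} showed that withholding blocks (``selfish mining'') is profitable above a share of $\frac{1-\gamma}{3-2\gamma}$, where $\gamma$ is the fraction of other miners who side with the attacker in a tie. The attacker's reward rises continuously from its fair share at this threshold to the whole prize at one half.

Selfish mining can be removed, but the majority attack remains. Mueller-Frank, Pan and Tamuz~\cite[Theorem 1 and Proposition 2]{MPT} show that if all shares are below one half, the mining game has an equilibrium with proportional rewards, while if one share is above one half, that miner takes everything in every equilibrium. We call the resulting reward rule the \emph{ideal protocol}.

\subsection{Overview of Results}

Section~\ref{sec:gradual} defines the model and proves Theorem~\ref{thm:gradual}. The reason for the theorem is that rare attacks encourage further attacks. Suppose that a takeover occurs with small probability $\pi$. Ordinary miners are then paid only with probability $1-\pi$, so they spend at most $1-\pi$ in total. A miner who matches their combined investment recovers this cost from the occasions when nobody else attacks. When somebody else does attack, it still earns a constant fraction of the prize, and this is pure profit. Uncertainty about how much there is to match could destroy this profit. Most of the proof shows that too little uncertainty can arise in equilibrium.

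Section~\ref{sec:ideal} turns to the ideal protocol. Here a small extra investment can deny an attacker its majority, and this gives ordinary miners a reason to randomize. Theorem~\ref{thm:ideal} shows that with identical costs there is an equilibrium in which a majority has probability $O(1/n)$, and that this order is optimal. Theorem~\ref{thm:asym} shows that one slightly cheaper miner is enough to destroy such equilibria, provided that its rivals behave symmetrically.

Section~\ref{sec:observable} gives a short complement. Under the ideal protocol with generic costs, if miners buy whole machines in turn and observe each other, every pure subgame perfect equilibrium is a monopoly.

\section{Related Work}

We draw on work about cryptocurrencies and on work about contests.

\subsection{Cryptocurrencies}

Our starting point is~\cite{AW}. That paper suggests that strategic mining encourages concentration, and represents it by rewards proportional to $q_i^\alpha$. This rule has no security threshold, and the analysis concerns pure equilibria. Capponi, \'Olafsson and Alsabah~\cite{COA} study hardware investment with proportional rewards, and \cite{CPR,LS} characterize proportional rewards axiomatically. Work on selfish mining and its remedies~\cite{ES,SSZ,PS,MPT} takes mining power as given, although Eyal and Sirer argue that a selfish pool will attract members until it has a majority.

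Two ideas that we use are known. First, block rewards offset the cost of a majority attack~\cite{Budish}, and Gans and Halaburda~\cite{GH} show that its net cost can be negative. The absence of pure equilibria in Proposition~\ref{prop:basic} is a version of this observation. Second, Shibuya et al.~\cite{Shibuya} show that selfish mining drives honest miners away, which strengthens the attack. Our contribution is to let every miner choose whether and how often to attack, and to bound the probability of an attack across the resulting mixed equilibria. We know of no earlier bounds of this kind.

\subsection{Contests}

Proportional rewards define the contest of Tullock~\cite{Tullock}. With two miners, our game is instead the all-pay auction of~\cite{HR,BKV}, whose equilibrium we borrow in Proposition~\ref{prop:basic}. Amegashie~\cite{Amegashie} studies a two-player mixture of these contests, and Ewerhart~\cite{Ewerhart} studies mixed equilibria of Tullock contests with increasing returns. In our game, the investments themselves determine which contest is played. Our existence argument is in the style of Reny~\cite{Reny}.

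\section{Rewards with a Security Threshold}\label{sec:gradual}

There are $n\ge2$ miners with commonly known costs $0<c_1\le\dots\le c_n$. They simultaneously choose investments $q_i\ge0$. Write $Q=\sum_jq_j$, $Q_{-i}=Q-q_i$ and $s_i=q_i/Q$. Miner $i$ has utility $x_i(q)-c_iq_i$. If $Q=0$, all shares and rewards are zero. Otherwise the rewards $x_i\ge0$ are measurable functions of the shares and sum to one.

A \emph{protocol} specifies rewards for every $n$, subject to the following conditions. They involve a threshold $\tau\in(0,1/2]$, a constant $\kappa\in(0,1]$, and a continuous nondecreasing function $F$ on $[0,1)$ with $0\le F(t)<t$ for $t>0$. None of these depends on $n$.
\begin{enumerate}[label=(P\arabic*)]
\item If no share exceeds $\tau$, then $x_i=s_i$ for all $i$.
\item If $s_i>1/2$, then $x_i=1$.
\item If $s_i<1/2$, then $x_i\le F(q_i/Q_{-i})$.
\item If no share exceeds $2/5$ and $s_i\ge1/4$, then $x_i\ge\kappa$.
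\end{enumerate}
The last two conditions limit minority attacks. An attacker would earn $q_i/Q_{-i}$ if each of its blocks displaced a rival's block, and (P3) says that it falls short of this. Condition (P4) says that it cannot shut out another large miner. Note that always
\begin{equation}\label{eq:cap}
x_i\le q_i/Q_{-i}\ \ (\text{if }Q_{-i}>0)\qquad\text{and}\qquad x_i\le 2s_i .
\end{equation}

A protocol is \emph{gradual} if the rate at which small miners are paid is Lipschitz. That is, there is a constant $K$, independent of $n$, such that
\[
\left|\frac{x_i(s)}{s_i}-\frac{x_i(s')}{s'_i}\right|\le K\|s-s'\|_1\qquad\text{whenever }0<s_i,s_i'\le\tau .
\]

\begin{example}\label{ex:selfish}
Let $f$ be Lipschitz, with $f(s)=s$ on $[0,\tau]$, $s\le f(s)<\frac{s}{1-s}$ on $(0,1/2)$, and $f=1$ on $[1/2,1]$. Pay $f(s_{\max})$ to a largest miner, chosen at random in a tie, and divide the rest proportionally among the others. A miner with $0<s_i\le\tau$ is paid at rate $\frac{1-f(s_{\max})}{1-s_{\max}}$, which is Lipschitz in $s$. This rate is at least $5/9$ when $s_{\max}\le2/5$. Hence we have a gradual protocol, with $\kappa=1/8$ and $F(t)=\max_{t'\le t}f(\frac{t'}{1+t'})$.

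The selfish mining revenue of~\cite{ES} is
\[
R_\gamma(s)=\frac{s(1-s)^2(4s+\gamma(1-2s))-s^3}{D(s)},\qquad D(s)=1-s-2s^2+s^3 .
\]
For $\gamma<1$ we may take $f=\max(s,R_\gamma)$ on $[0,1/2]$ and $\tau=\frac{1-\gamma}{3-2\gamma}$. Indeed, on this interval $D\ge1/8$, $R_\gamma(1/2)=1$, $R_\gamma\le R_1$, and $\frac{s}{1-s}-R_1(s)=\frac{s^3(2-s)(1-2s)}{(1-s)D(s)}$.
\end{example}

An \emph{equilibrium} is a Nash equilibrium in possibly mixed strategies. Its \emph{violation probability} is $p=\Pr(\max_is_i>\tau)$. In equilibrium $Q>0$ almost surely, since otherwise a tiny investment would be better than none. We prove the following in Appendix~\ref{app:exist}.

\begin{proposition}\label{prop:basic}
For every protocol and all costs, there is no pure equilibrium. There is an equilibrium in which only miners $1$ and $2$ invest, and one of them holds a majority with probability one.
\end{proposition}

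The main result of this section applies to all equilibria at once.

\begin{theorem}\label{thm:gradual}
For every gradual protocol there is $p_0>0$ such that, for every $n$ and all costs, every equilibrium has violation probability at least $p_0$.
\end{theorem}

\begin{remark}
In Example~\ref{ex:selfish} with $\gamma=0$, some miner holds more than a third of all mining power with probability at least $p_0$, however many identical miners there are. The theorem also applies to thresholds arbitrarily close to $1/2$, though $p_0$ depends on the protocol.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:gradual}}

We argue along a sequence of games and strategy profiles, in which the protocol is fixed while $n$ and the costs vary. We rescale investments so that $c_1=1$. Claims are meant to hold far enough along the sequence, and all $O(\cdot)$ and $o(\cdot)$ bounds are uniform over miners and their investments. By $o(X)$ we mean $X$ times a quantity tending to zero, so $X=0$ is allowed. We write $\E[X;G]$ for $\E[X\mathbf 1_G]$.

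Let $U_i(a)$ be miner $i$'s expected utility from investing $a$, and let $u_i=\E U_i(q_i)$. We discard null sets, so that in equilibrium every investment that a miner \emph{uses} is a best response. Such investments have nonnegative utility. Hence $q_i\le1$ and $\E Q\le\sum_ic_i\E q_i\le1$.

We will use the following identity for $h(a)=a/(a+S)$ and $m=(1-\lambda)y+\lambda y'$:
\begin{equation}\label{eq:concave}
h(m)-(1-\lambda)h(y)-\lambda h(y')=\frac{\lambda(1-\lambda)S\,(y'-y)^2}{(S+y)(S+m)(S+y')}.
\end{equation}

Call a sequence of profiles \emph{polarized} if $\E Q\to1$ and there is $\delta\to0$ with two properties. First, every investment used is either \emph{small} (in $[0,\delta]$) or \emph{large} (in $[1-\delta,1]$). Second, with $r_i=\Pr(q_i\text{ is large})$, we have $\pi:=\sum_ir_i\to0$. Our first lemma does not require the protocol to be gradual.

\begin{lemma}\label{lem:polar}
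Every sequence of equilibria with $p\to0$ has a polarized subsequence on which $\sum_i(c_i-1)\E q_i\to0$.
\end{lemma}

\begin{proof}
Choose $\theta>0$ with $\theta\to0$ and $p\le\theta^2$.

\emph{Step 1: $\Pr(Q<\theta)=O(\theta)$.} Let $\nu=\sum_i\Pr(q_i>\theta)$. The events $\{q_i>\theta,\ Q_{-i}<\theta\}$ are disjoint, and each gives a majority. By independence, $\nu\Pr(Q<\theta)\le p\le\theta^2$. So we may assume $\nu\le\theta$. We have $u_1\le1/2+p$, and miner $1$ could invest $1/4$, so $\Pr(Q\ge1/4)\ge1/4-p$. Thus $\sum_i\min(q_i,\theta)$ has mean at least $1/20$ and variance at most $\theta$. Chebyshev's inequality gives the claim.

\emph{Step 2: $Q$ concentrates.} Let $q^i$ be $q$ with $q_i$ replaced by an independent copy $q_i'$, and let $Q^i$ be its total. Let $G$ be the event that no share in $q$ exceeds $\tau$, and let $G_i$ be the same event for $q^i$. Consider the deviation to $(q_i+q_i')/2$, which leaves expected cost unchanged. Compare its reward with the average of $x_i(q)$ and $x_i(q^i)$.

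On $G\cap G_i$, no share in the midpoint profile exceeds $\tau$, and $q_i,q_i'\le Q_{-i}$. By~\eqref{eq:concave}, the deviation gains at least $(Q-Q^i)^2/(8QQ^i)$. Elsewhere its expected loss is at most $\E[x_i(q);(G\cap G_i)^c]$, by exchangeability. Sum these losses over $i$. The event $G^c\cup\{Q<\theta\}$ contributes $O(\theta)$. The rest is at most $\sum_i\E[q_i/\theta;G_i^c]\le p/\theta$, because $q_i$ is independent of $q^i$. No deviation is profitable, so
\[
\sum_i\E\left[\frac{(Q-Q^i)^2}{QQ^i};\,G\cap G_i\right]=O(\theta).
\]
Let $Z=\min(Q,2)$ and $Z^i=\min(Q^i,2)$. Then $(Z-Z^i)_+^2$ is at most $4(Q-Q^i)^2/(QQ^i)$, and also at most $q_i\mathbf 1\{Q<3\}$. Use the first bound on $G\cap G_i$ and the second elsewhere. The Efron--Stein inequality~\cite[Theorem 3.1]{BLM} gives
\[
\Var Z\le\sum_i\E(Z-Z^i)_+^2\le O(\theta)+3p+p\to0 .
\]
Pass to a subsequence on which $\E Z\to\mu\le1$. Then $Q\to\mu$ in probability.

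\emph{Step 3: $Q_{-i}\to1$ in probability, uniformly in $i$.} Let $m_i$ be a median of $q_i$. For $\eta>0$,
\[
\Pr(|q_i-m_i|>2\eta)\le2\Pr(|q_i-q_i'|>2\eta)\le4\Pr(|Q-\mu|>\eta).
\]
So $Q_{-i}-(\mu-m_i)\to0$ in probability, uniformly in $i$. Investing slightly more than $\mu-m_i$ therefore shows that
\begin{equation}\label{eq:crude}
u_i\ge1-o(1)-c_i(\mu-m_i+o(1)).
\end{equation}
On the other hand, $\sum_iu_i\le1-\E Q-\sum_i(c_i-1)\E q_i$. Comparing this with~\eqref{eq:crude} for $i=1$, we see that the nonnegative quantities
\[
m_1,\qquad \sum_{i>1}u_i,\qquad \E Q-\E Z,\qquad \sum_i(c_i-1)\E q_i
\]
all tend to zero, and that $u_1\to1-\mu$. Since $u_1\le1/2+p$, we have $\mu\ge1/2$. Hence $s_1\to0$ in probability, so $u_1\to0$ by~\eqref{eq:cap}, and $\mu=1$. If some $m_i$ were bounded away from zero along a subsequence, then $\E q_i\ge m_i/2$ would force $c_i\to1$, and~\eqref{eq:crude} would contradict $u_i\to0$. So $\max_im_i\to0$.

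\emph{Step 4: polarization.} Fix $\eta>0$. By Step 3 and (P3), uniformly over $a\in[\eta,1-\eta]$, we have $U_i(a)\le F(a)-a+o(1)<0$. Letting $\eta$ decrease slowly gives $\delta$. If any investment is large, then either $Q>3/2$ or there is a majority. This has vanishing probability, so $1-e^{-\pi}\to0$.
\end{proof}

We now fix notation for a polarized sequence. Let $y_i$ and $A_i$ have the law of $q_i$ conditioned on being small and large, respectively (omit $A_i$ if $r_i=0$). We generate $q_i$ by tossing a coin to choose between them, with all these variables and coins independent. In particular, $q_i\ge y_i$. Let $N$ be a set containing all miners except possibly miner $1$, and define
\[
b_i=\E y_i,\quad B=\sum_iy_i,\quad Y=\sum_{j\in N}y_j,\quad \beta=\E Y,\quad \sigma^2=\Var Y,\quad \xi=\Pr(Y<3/4).
\]
The sums $B_{-i}$ and $Y_{-i}$ omit miner $i$. Note that $\beta\to1$ and $\sigma^2\le\delta\beta\to0$. Finally, let $T_i=\{Y_{-i}<1/2\}$ and $t_i(y)=\E[x_i(y,q_{-i});T_i]$.

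\begin{lemma}\label{lem:basic}
In a polarized sequence in which every investment used has nonnegative utility:
\begin{enumerate}[label=(\alph*)]
\item $\xi=o(\sigma^2)$, $t_i\le\xi$, and $\sum_{j\in N}\E t_j(y_j)\le2\xi$;
\item $\E U_i(y_i)\le o(b_i)+\xi$ for every $i$;
\item $\sum_ic_ib_i\le1-\pi+o(\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply Markov's inequality to $\E(Y-\beta)^4\le3\sigma^4+\delta^2\sigma^2$. For the other claims, note that $T_i\subseteq\{Y<3/4\}$, and that $\sum_{j\in N}x_j(y_j,q_{-j})\le2$ by~\eqref{eq:cap}.

(b) By~\eqref{eq:cap}, the expected reward from $y_i$ is at most $b_i\E[1/Y_{-i};T_i^c]+\xi=(1+o(1))b_i+\xi$. Its cost is $c_ib_i\ge b_i$.

(c) Total expected spending is at most one, so $\sum_i(1-r_i)c_ib_i+(1-\delta)\pi\le1$. The bound in (b) also shows that $c_ib_i\le2\delta+\xi$, so $\sum_ir_ic_ib_i=o(\pi)$.
\end{proof}

So far we know only that $\sigma\to0$. We need $\sigma$ to be small compared with $\pi$, and this is where gradual rewards help.

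\begin{lemma}\label{lem:quiet}
For a gradual protocol and a polarized sequence of equilibria, with $N$ the set of all miners, $\sigma=o(\pi)$.
\end{lemma}

\begin{proof}
Let $y,y'$ be independent copies of $y_j$ with midpoint $m$. Holding $q_{-j}$ fixed, put $d=x_j(m)-\frac12(x_j(y)+x_j(y'))$. In equilibrium, $\E d\le0$.

Suppose first that $T_j$ does not occur, so that $Q_{-j}\ge1/2$. If no rival is large, rewards are proportional. By~\eqref{eq:concave} we then have $d\ge0$, and $d\ge(y-y')^2/72$ if also $Q_{-j}\le2$. This last case has probability $1-o(1)$.

Some rival is large with probability at most $\pi$. Off $T_j$, the function $\rho(a)=x_j(a)/a=(x_j/s_j)/(a+Q_{-j})$ is $O(1)$-Lipschitz on $(0,\delta]$, because the protocol is gradual. Extend it continuously to $0$. Then
\[
d=\tfrac12\,y\,(\rho(m)-\rho(y))+\tfrac12\,y'(\rho(m)-\rho(y'))\ge-O(1)(y+y')|y-y'| .
\]

The event $T_j$ contributes at least $-\E t_j(y_j)$ to $\E d$. Summing over $j$ and using Cauchy--Schwarz,
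\[
\sigma^2\le O(\pi)\sum_j\E\big[(y+y')|y-y'|\big]+O(\xi)\le O(\pi\sqrt\delta\,\sigma)+o(\sigma^2).
\]
Hence $\sigma=O(\sqrt\delta\,\pi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gradual}]
If the theorem fails, Lemma~\ref{lem:polar} gives a polarized sequence of equilibria. Let $N$ contain all miners, and let $k$ be a cheapest miner among those with $b_k>0$. Let $k$ deviate to $a=\beta-b_k=\E Y_{-k}$. By Lemma~\ref{lem:basic}(c), this costs at most $1-\pi-b_k+o(\pi)$.

Suppose that no rival is large. If $Y_{-k}<a$, then $k$ earns $1$. Otherwise, compare with the profile in which $k$ invests just over $Y_{-k}$, where all rivals are paid at rate zero. The protocol is gradual, so the rivals together earn $O(Y_{-k}-a)$. Thus $k$'s conditional expected reward is $1-O(\sigma)$, which is $1-o(\pi)$ by Lemma~\ref{lem:quiet}.

Suppose that exactly one rival is large. With conditional probability $1-o(1)$, both it and $k$ have share $1/3+o(1)$, so $k$ earns at least $\kappa$ by (P4).

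These two cases have probabilities $1-(\pi-r_k)+o(\pi)$ and $\pi-r_k+o(\pi)$. So $k$'s expected reward is at least $1-(1-\kappa)\pi-o(\pi)$, and
\[
u_k\ge\kappa\pi+b_k-o(\pi).
\]
But $u_k=\E U_k(y_k)\le o(b_k)+o(\pi)$ by Lemmas~\ref{lem:basic} and~\ref{lem:quiet}. Since $b_k>0$, this is a contradiction.
\end{proof}

\section{Ideal Rewards and Asymmetric Costs}\label{sec:ideal}

The \emph{ideal protocol} is the one with $\tau=1/2$: a miner with a strict majority takes everything, and otherwise rewards are proportional. It is not gradual, and $p$ is now the probability that some miner holds a majority.

Let $c^*$ solve $\sum_i(1-c_i/c^*)_+=1$, and let $s^*=1-c_1/c^*$. By~\cite[Theorem 1]{AW}, $s^*$ is the largest share in the oligopoly that arises when rewards are always proportional. With identical costs, $s^*=1/n$.

\begin{theorem}\label{thm:ideal}
There are absolute constants $C_1,C_2>0$ such that, under the ideal protocol:
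\begin{enumerate}[label=(\alph*)]
\item for every $n$ and all costs, every equilibrium has $p\ge C_1s^*$;
\item if costs are identical, there is a symmetric equilibrium with $p\le C_2/n$.
\end{enumerate}
\end{theorem}

Part (b) shows that Theorem~\ref{thm:gradual} needs its Lipschitz condition. It also suggests that a cost advantage of $\Delta$ should lead to a majority with probability of order $\Delta$. When the rivals behave symmetrically, the effect is much larger.

\begin{theorem}\label{thm:asym}
There are absolute constants $C,p_0>0$ such that the following holds under the ideal protocol. Let $c_2=\dots=c_n=(1+\Delta)c_1$ with $\Delta\ge C/n$. Then there are equilibria in which miners $2,\dots,n$ use the same strategy, and in each of them some miner holds a majority with probability at least $p_0$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:ideal}}

We prove (a) here and (b) in Appendix~\ref{app:identical}. So that the lemmas serve both parts, we state them under weaker hypotheses than equilibrium. Call a polarized sequence \emph{admissible} if every investment used has nonnegative utility, and
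\begin{equation}\label{eq:adm}
U_j((1-\lambda)y+\lambda y')\le(1-\lambda)U_j(y)+\lambda U_j(y')
\end{equation}
whenever $\lambda\in[0,1]$ and $y,y'$ are small investments used by $j\in N$. Polarized sequences of equilibria are admissible. The relevant scale is
\[
\varepsilon=1-\beta+b_{\max},\qquad\text{where }b_{\max}=\max_{j\in N}b_j .
\]
We have $\varepsilon\to0$. By Lemma~\ref{lem:basic}(c), $0<b_{\max}\le\varepsilon$ and $\pi\le(1+o(1))\varepsilon$.

The next lemma replaces Lemma~\ref{lem:quiet}. The idea is that a small miner randomizes only in order to block attacks, while attacks are worth attempting only if they are rarely blocked.

\begin{lemma}\label{lem:tail}
In an admissible sequence for the ideal protocol:
\begin{enumerate}[label=(\alph*)]
\item if miner $i$ uses a large investment $a$, then $\Pr(a\le B_{-i})=O(\varepsilon)$;
\item $\sigma=o(\varepsilon)$, $\xi=O(\varepsilon^4)$, and all small investments used in $N$ are $O(\varepsilon)$;
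\item for every fixed $\eta>0$, $\ \Pr\big(Y\ge\beta+0.56\pi+\sqrt{\pi b_{\max}}+\eta\varepsilon\big)=o(\varepsilon)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: attacks rarely fail.} Let $i$ use a large investment $a$. Its reward is at most $1/2$ when $a\le B_{-i}$, so nonnegative utility gives $\Pr(a\le B_{-i})\le2(1-a)\le2\delta$. Now $B_{-i}\ge Y_{-i}$, which has mean at least $1-\varepsilon$ and variance at most $\sigma^2$. Chebyshev's inequality forces $a\ge1-\varepsilon-2\sigma$. Therefore
\begin{equation}\label{eq:fail}
\Pr(a\le B_{-i})\le2\varepsilon+4\sigma .
\end{equation}
The event $L_i=\{A_i\le B_{-i}\}$ satisfies the same bound.

\emph{Step 2: the gap between two small investments.} Fix $j\in N$ and let $W=2\max_{i\ne j}q_i-Q_{-j}$. Off $T_j$, a small investment $y$ earns $y/(y+Q_{-j})$ if $y\ge W$, and nothing otherwise. Also, off $T_j$ we have $W<0$ unless exactly one rival is large. Define the nondecreasing function
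\[
\varphi_j(y)=\Pr(\text{exactly one rival of $j$ is large, and }W\le y)\le\pi .
\]
Let $y\le y'$ be small investments used by $j$. Put $z=y'-y$, $\lambda=1/10$, and
\[
d=x_j(y+\lambda z)-(1-\lambda)x_j(y)-\lambda x_j(y').
\]
Off $T_j$, we have $d\ge0$ unless $y<W\le y'$. In that case $y'+Q_{-j}\ge2-2\delta$, so $d\ge-\lambda y'/(2-2\delta)$. With probability $1-o(1)$, no rival is large and $Q_{-j}=1+o(1)$, and then $d=(1+o(1))\lambda(1-\lambda)z^2$ by~\eqref{eq:concave}. Since $\E d\le0$ by~\eqref{eq:adm},
\begin{equation}\label{eq:gap}
z^2\le0.56\,y'\big(\varphi_j(y')-\varphi_j(y)\big)+12\big(t_j(y)+t_j(y')\big).
\end{equation}
Miner $j$ uses some $y\le b_j$. So every small $y'$ that it uses has $(y'-b_j)_+^2\le0.56\pi y'+24\xi$, and hence
\begin{equation}\label{eq:jump}
y'-b_j\le0.56\pi+\sqrt{\pi b_{\max}}+5\sqrt\xi .
\end{equation}

\emph{Step 3: moments.} Now let $y\le y'$ be two independent copies of $y_j$, in increasing order. Put $z_j=y'-y$ and $w_j=z_j(\varphi_j(y')-\varphi_j(y))$, so that $\E w_j=2\Cov(y_j,\varphi_j(y_j))$. We have $\varphi_j(y_j)=\sum_{i\ne j}\alpha_{ij}\Pr(L_i\mid y_j)$, where $\alpha_{ij}\le r_i$ is the probability that $i$ is the only large rival of $j$. Each $\Cov(y_j,\mathbf 1_{L_i})$ is nonnegative, so
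\[
\sum_{j\in N}\E w_j\le2\sum_ir_i\Cov(Y,\mathbf 1_{L_i})\le2\pi\Gamma,\qquad\text{where }\Gamma=\max_i\E\big[|Y-\beta|;L_i\big]
\]
(take $L_i$ to be empty if $r_i=0$). By~\eqref{eq:gap}, at least one of the following holds:
\begin{equation}\label{eq:either}
z_j^2\le24\big(t_j(y)+t_j(y')\big)\qquad\text{or}\qquad z_j^3\le2y'w_j .
\end{equation}
In the second case, $z_j^2\le2(y'^2)^{1/3}w_j^{2/3}$. Also $\sum_j\E y'^2\le2(\beta b_{\max}+\sigma^2)$. H\"older's inequality and Lemma~\ref{lem:basic}(a) now give
\begin{equation}\label{eq:boot}
\sigma^6=O\big((\varepsilon+\sigma^2)\,\varepsilon^2\,\Gamma^2\big).
\end{equation}

We apply~\eqref{eq:boot} twice. First, $\Gamma^2\le\sigma^2(2\varepsilon+4\sigma)$ by~\eqref{eq:fail}. If $\sigma\ge\varepsilon$, this gives $\sigma^3=O(\varepsilon^3+\varepsilon^2\sigma^2)$. Hence $\sigma=O(\varepsilon)$, which proves (a). By~\eqref{eq:jump}, all small investments used in $N$ are $O(\varepsilon)$. It follows that $\E(Y-\beta)^4=O(\varepsilon^4)$ and $\xi=O(\varepsilon^4)$.

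Second, H\"older's inequality now yields $\Gamma=O(\varepsilon\cdot\varepsilon^{3/4})$. So~\eqref{eq:boot} gives $\sigma^2=O(\varepsilon^{13/6})$, which completes (b). Moreover, by~\eqref{eq:either},
\begin{equation}\label{eq:third}
\sum_{j\in N}\E|y_j-b_j|^3\le\sum_{j\in N}\E z_j^3=O(\varepsilon\xi+\varepsilon\pi\Gamma)=O(\varepsilon^{15/4}).
\end{equation}

\emph{Step 4: the upper tail.} Let $M=\eta\varepsilon/20$ and $X_j=\min(y_j-b_j,M)$. By~\eqref{eq:third}, $\sum_j\Pr(y_j-b_j>M)=O(\varepsilon^{3/4})$. So two or more terms are truncated with probability $O(\varepsilon^{3/2})$. Bennett's inequality~\cite[Theorem 2.9]{BLM} implies that independent $X_j\le M$ with $\E X_j\le0$ and $\sum_j\E X_j^2\le v$ satisfy $\Pr(\sum_jX_j\ge t)\le(ev/(Mt))^{t/M}$. With $v=\sigma^2$ and $t=\eta\varepsilon/2$, this is $O(\varepsilon^{10/6})$. Outside these two events, $Y-\beta<\eta\varepsilon/2+\max_j(y_j-b_j)_+$, and~\eqref{eq:jump} gives (c).
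\end{proof}

\begin{lemma}\label{lem:attack}
In an admissible sequence for the ideal protocol, let miner $i$ invest $a=1+o(1)$, possibly at random and independently of its rivals. With $\ell=\Pr(a\le B_{-i})$, its expected reward is
\[
1-\tfrac23(\pi-r_i)-\tfrac12\ell+o(\varepsilon+\ell).
\]
\end{lemma}

\begin{proof}
If no rival is large, the reward is $1$ when $a>B_{-i}$. Otherwise it is $a/(a+B_{-i})=\frac12+o(1)+O(|Y-\beta|)$, and $\E|Y-\beta|=o(\varepsilon)$. Exactly one rival is large with probability $\pi-r_i+o(\varepsilon)$, and the conditional expected reward is then $\frac13+o(1)$. Two or more are large with probability $O(\varepsilon^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ideal}(a)]
Otherwise Lemma~\ref{lem:polar} gives a polarized sequence of equilibria with $p=o(s^*)$. Let $N$ contain all miners. By Lemma~\ref{lem:basic}(c) and the definition of $c^*$,
\[
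\beta-1/c^*\le\sum_ib_i(1-c_i/c^*)\le b_{\max},
\]
so $s^*\le\varepsilon$. Lemma~\ref{lem:tail}(a) gives $p\ge(1-o(1))\pi$. Hence $\pi=o(\varepsilon)$, and Lemma~\ref{lem:tail}(c) gives $\Pr(Y\ge\beta+\varepsilon/10)=o(\varepsilon)$.

Let a miner $k$ deviate to $a=\beta-b_k+\varepsilon/4$. Since $\Pr(y_k\ge b_k-\varepsilon/10)\to1$ and $y_k$ is independent of $Y_{-k}$, we have $\Pr(Y_{-k}\ge a)=o(\varepsilon)$. By Lemma~\ref{lem:attack}, the deviation earns $1-o(\varepsilon)$.

If $1-\beta\ge\varepsilon/2$, take $k=1$, whose cost is at most $1-\varepsilon/4$. Otherwise take $k$ with $b_k=b_{\max}>\varepsilon/2$. Off $T_k$, the investment $y_k$ earns at most $y_k/Y$. So
\[
c_kb_k\le b_k/\beta+O\big(\E[y_k|Y-\beta|]\big)+\xi=b_k/\beta+o(\varepsilon^2).
\]
Thus $c_k\le1/\beta+o(\varepsilon)$, and the deviation costs at most $1-\varepsilon/4+o(\varepsilon)$. In both cases $u_k\ge\varepsilon/4-o(\varepsilon)$, contradicting Lemma~\ref{lem:basic}(b).
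\end{proof}

\subsection{Proof of Theorem~\ref{thm:asym}}

We need one more lemma. It says that a large crowd of identical miners cannot sustain rare attacks on its own, because one of them would profit either by expanding or by blocking the attackers.

\begin{lemma}\label{lem:block}
Consider an admissible sequence for the ideal protocol in which all members of $N$ have the same strategy and the same cost $1+o(\varepsilon)$, and $1/|N|=o(\varepsilon)$. If $1\notin N$, assume also that $b_1+r_1=o(\varepsilon)$. Then each $j\in N$ has $u_j=o(\varepsilon^2)$, while $U_j(z)=\Omega(\varepsilon^2)$ for some $z\in[\varepsilon/4,2\varepsilon]$.
\end{lemma}

\begin{proof}
The utilities $u_i$ are nonnegative and sum to at most $1-\E Q\le1-\beta\le\varepsilon$. So $u_j\le\varepsilon/|N|=o(\varepsilon^2)$.

Let $j$ invest $z>0$. If no rival is large and $T_j$ does not occur, $j$ earns at least $z/(z+B_{-j})$. By Cauchy--Schwarz, this event contributes a reward per unit invested of at least
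\begin{equation}\label{eq:rate}
\frac{(1-\pi)(1-\xi)^2}{z+\E B_{-j}} .
\end{equation}
For $z=O(\varepsilon)$, this is $1+\varepsilon-z-\pi-o(\varepsilon)$. If $\pi\le0.7\varepsilon$, then $z=\varepsilon/4$ suffices.

Otherwise take $z=1.1\varepsilon-\frac23\pi$. Each member of $N$ has $r_i\le\pi/|N|=o(\varepsilon)$. By Lemma~\ref{lem:attack} and nonnegative utility, every large investment used in $N$ is at most $1-\frac23\pi+o(\varepsilon)$. On the other hand, $\beta+z\ge1-\frac23\pi+0.1\varepsilon$.

With probability $\pi-o(\varepsilon)$, exactly one rival is large and it belongs to $N$. Condition on this event. Since $\sigma$ and $b_{\max}$ are $o(\varepsilon)$, with probability $1-o(1)$ that rival has no majority and total investment is $2+o(1)$. So this event adds $\pi/2-o(\varepsilon)$ to the reward per unit. The total is at least
\[
1+\varepsilon-z-\pi/2-o(\varepsilon)=1+\pi/6-0.1\varepsilon-o(\varepsilon)\ge1+\varepsilon/60-o(\varepsilon),
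\]
while the cost per unit is $1+o(\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
Existence follows from Lemma~\ref{lem:exist} in Appendix~\ref{app:exist}. If the bound fails, there is a sequence of such equilibria with $n\Delta\to\infty$ and $p\to0$. By Lemma~\ref{lem:polar}, we may assume that it is polarized and that $\Delta\to0$. Let $N=\{2,\dots,n\}$. Lemma~\ref{lem:basic}(c) gives
\[
\varepsilon\ge b_1+(1-o(1))(\Delta+\pi).
\]
So $1/|N|$ and $b_{\max}$ are $o(\varepsilon)$. Also $u_1=o(\varepsilon)$ by Lemma~\ref{lem:basic}(b). After passing to a subsequence, one of two cases holds throughout.

\emph{Case 1: members of $N$ use no large investments.} Then $r_1=\pi$. Let miner $1$ invest $\beta+0.7\varepsilon=1-0.3\varepsilon+o(\varepsilon)$. By Lemmas~\ref{lem:tail}(c) and~\ref{lem:attack}, it earns $1-o(\varepsilon)$. So $u_1\ge0.3\varepsilon-o(\varepsilon)$, a contradiction.

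\emph{Case 2: some $j\in N$ uses a large investment $a$.} Let $\ell=\Pr(a\le B_{-j})=O(\varepsilon)$. Lemma~\ref{lem:attack} gives
\begin{equation}\label{eq:fringe}
(1+\Delta)a\le1-\tfrac23\pi-\tfrac12\ell+o(\varepsilon).
\end{equation}
Miner $1$ can imitate this attack, and does not have to outspend its own hardware. Let it draw $y_1$ and invest $a-y_1+b_j+\sigma$. This is at most $Y$ only if $a\le B_{-j}$ or $y_j>b_j+\sigma$. Since $\Var y_j=\sigma^2/|N|$, the latter has probability at most $1/|N|=o(\varepsilon)$. By Lemma~\ref{lem:attack} and~\eqref{eq:fringe},
\[
u_1\ge1-\tfrac23(\pi-r_1)-\tfrac12\ell-a+b_1-o(\varepsilon)\ge\Delta a+\tfrac23r_1+b_1-o(\varepsilon).
\]
Hence $\Delta$, $r_1$ and $b_1$ are all $o(\varepsilon)$. Lemma~\ref{lem:block} now gives the members of $N$ a profitable deviation, a contradiction.
\end{proof}

\begin{remark}\label{rem:discount}
For $\Delta$ below an absolute constant, the lower bound in Theorem~\ref{thm:asym} still holds, with other constants, if a majority miner receives only $1-\zeta$ for some $0\le\zeta\le\Delta/4$, and its rivals still receive nothing. A counterexample sequence would have $\zeta\to0$, which adds only $o(1)$ terms to the proof of Lemma~\ref{lem:polar}. The formula in Lemma~\ref{lem:attack} decreases by $\zeta$, and the other lemmas are unaffected. The loss $\zeta$ cancels in Case 2, and leaves a profit of at least $0.05\varepsilon-o(\varepsilon)$ in Case 1.
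\end{remark}

\section{Observable Investments}\label{sec:observable}

The equilibrium in Theorem~\ref{thm:ideal}(b) relies on attackers not seeing what their rivals have bought. Suppose instead that miners move according to a fixed finite schedule, in which each has at least one turn. On its turn, miner $i$ observes all earlier purchases and buys a whole number of machines, at most $1/c_i$, at price $c_i\in(0,1)$ each. The ideal protocol is applied to the final holdings. Pure subgame perfect equilibria exist by backward induction.

\begin{theorem}\label{thm:seq}
If no $1/c_i$ is an integer, then for every schedule, exactly one miner buys machines in every pure subgame perfect equilibrium.
\end{theorem}

\begin{proof}
Every miner can guarantee utility zero. So a miner with a majority is the only buyer. Suppose that the outcome $q$ has no majority. Every buyer $i$ then has $c_iQ\le1$, and hence $c_iQ<1$. Call $i$ a \emph{contender} if $q_i>0$ or $c_i(Q+1)<1$. There is at least one contender. Consider the last turn that belongs to a contender, say $k$, and let $k$ raise its holdings to $Q_{-k}+1$ on that turn.

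Since $q_k\le Q_{-k}$, total holdings are now at least $Q+1$. Each later mover $j$ holds nothing and has $c_j\ge1/(Q+1)$. If it bought $a>0$ machines in all, it would earn less than $a/(Q+1)$. So nobody else buys, and $k$'s utility is $1-c_k(Q_{-k}+1)$. If $q_k=0$, this is positive. If $q_k>0$, it is at least $1-c_kQ>s_k(1-c_kQ)$. In both cases the deviation is profitable.
\end{proof}

\section{Conclusions and Discussion}

In this model, a protocol that is fair below a threshold does not keep miners below it. For gradual protocols, neither adding miners nor equalizing their costs makes violations vanish. Removing the gains from minority attacks entirely does help when costs are identical. Among equilibria with symmetric rivals, that benefit is lost once one miner has a cost advantage of $C/n$.

Protection must therefore come from something that the model omits. One candidate is a fall in the coin's value after a takeover. In the oligopoly of~\cite{AW}, a miner with share $s$ has profit $s^2$ and can buy a majority for just over $(1-s)^2$. So under the ideal protocol with $s^*<1/2$, that oligopoly is an equilibrium exactly when a takeover reduces the prize by at least $2s^*(1-s^*)$. Remark~\ref{rem:discount} describes what happens when the reduction is a small multiple of the cost advantage. Other candidates are limits on the supply of hardware and private information about costs. We have not analyzed either, and either could restore an equilibrium without attacks.

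Three questions remain open. Our proofs give no numerical value for $p_0$, and it may be small. Theorem~\ref{thm:gradual} shows that the threshold is crossed, but does not bound the probability of an outright majority. Finally, when identical rivals use different strategies under the ideal protocol, we have only the weaker bound of Theorem~\ref{thm:ideal}(a).

\begin{thebibliography}{99}\small
\bibitem{Amegashie} J.~A. Amegashie. A nested contest: Tullock meets the all-pay auction. CESifo Working Paper 3976, 2012.
\bibitem{AW} N. Arnosti and S.~M. Weinberg. Bitcoin: A natural oligopoly. arXiv:1811.08572, 2018. Journal version in \emph{Management Science}, 2022. We cite the arXiv numbering.
\bibitem{BKV} M. Baye, D. Kovenock and C. de Vries. The all-pay auction with complete information. \emph{Economic Theory}, 1996.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
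\bibitem{Budish} E. Budish. The economic limits of Bitcoin and the blockchain. NBER Working Paper 24717, 2018.
\bibitem{COA} A. Capponi, S. \'Olafsson and H. Alsabah. Proof-of-work cryptocurrencies: Does mining technology undermine decentralization? arXiv:2106.09783, 2021.
\bibitem{CPR} X. Chen, C. Papadimitriou and T. Roughgarden. An axiomatic approach to block rewards. In \emph{AFT}, 2019.
\bibitem{Ewerhart} C. Ewerhart. Mixed equilibria in Tullock contests. \emph{Economic Theory}, 2015.
\bibitem{ES} I. Eyal and E.~G. Sirer. Majority is not enough: Bitcoin mining is vulnerable. In \emph{Financial Cryptography}, 2014.
\bibitem{Fan} K. Fan. A minimax inequality and applications. In \emph{Inequalities III}, Academic Press, 1972.
\bibitem{GH} J. Gans and H. Halaburda. ``Zero cost'' majority attacks on permissionless blockchains. arXiv:2308.06568, 2023.
\bibitem{HR} A. Hillman and J. Riley. Politically contestable rents and transfers. \emph{Economics and Politics}, 1989.
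\bibitem{LS} J. Leshno and P. Strack. Bitcoin: An axiomatic approach and an impossibility theorem. \emph{American Economic Review: Insights}, 2020.
\bibitem{MPT} M. Mueller-Frank, M. Pan and O. Tamuz. Decentralized equilibrium for Bitcoin mining. arXiv:2604.06092, 2026.
\bibitem{PS} R. Pass and E. Shi. FruitChains: A fair blockchain. In \emph{PODC}, 2017.
\bibitem{Reny} P. Reny. On the existence of pure and mixed strategy Nash equilibria in discontinuous games. \emph{Econometrica}, 1999.
\bibitem{SSZ} A. Sapirshtein, Y. Sompolinsky and A. Zohar. Optimal selfish mining strategies in Bitcoin. In \emph{Financial Cryptography}, 2016.
\bibitem{Shibuya} Y. Shibuya, G. Yamamoto, F. Kojima, E. Shi, S. Matsuo and A. Laszka. Selfish mining attacks exacerbated by elastic hash supply. arXiv:2103.08007, 2021.
\bibitem{Tullock} G. Tullock. Efficient rent seeking. In \emph{Toward a Theory of the Rent-Seeking Society}, 1980.
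\end{thebibliography}

\appendix

\section{Existence of Equilibria}\label{app:exist}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Suppose that $q$ is a pure equilibrium, so $Q>0$. If some miner has a majority, the others invest nothing, and it gains by investing less. Otherwise some miner with $q_i>0$ has $x_i<t\le1$, where $t=q_i/Q_{-i}$. This follows from (P3) unless two miners hold one half each, in which case one of them has $x_i\le1/2<t$. Then
\[
0\le x_i-c_iq_i<t(1-c_iQ_{-i})\le1-c_iQ_{-i},
\]
so $i$ gains by investing just over $Q_{-i}$.

For the second claim, rescale so that $c_2=1$. Let $q_1$ be uniform on $[0,1]$. Let $q_2$ be uniform on $[0,1]$ with probability $c_1$, and zero otherwise. Every investment in $(0,1]$ gives miner $1$ utility $1-c_1$ and miner $2$ utility zero, so both are best responding. It remains to show that a third miner who invests $a\in(0,1]$ earns at most $a$.

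Given $q_2=0$, it earns exactly $a$. Otherwise it earns nothing unless $|q_1-q_2|\le a$, and at most $\min(1,a/S)$ in any case, where $S=q_1+q_2$. With $w=(2-a)/a\ge1$, its conditional expected reward is at most
\[
\int_0^2\min(1,a/S)\min(a,S,2-S)\,dS\le a^2\Big(\frac12+\ln w+\frac1{2w}\Big)\le a^2\,\frac{1+w}{2}=a ,
\]
where we used $\ln w\le(w-1/w)/2$.
\end{proof}

The next lemma lets costs depend on the strategy profile $\mu$, which we need in Appendix~\ref{app:identical}. Strategies are probability measures on $[0,2]$, with the weak topology.

\begin{lemma}\label{lem:exist}
Under the ideal protocol, partition the miners into classes. Let costs $C_i(a,\mu)\ge a$ be jointly continuous and equal within each class, with $C_i(0,\mu)=0$. Then some profile $\mu$ in which each class uses a common strategy is an equilibrium for the costs $C_i(\cdot,\mu)$.
\end{lemma}

\begin{proof}
Let $x_i^-$ equal $x_i$, except that it is zero if some $j\ne i$ has $q_j\ge Q_{-j}$. This function is lower semicontinuous, and $x_i(a,q_{-i})\le x_i^-(a+\eta,q_{-i})$ for all $\eta>0$. On the compact convex set of class-symmetric profiles, define
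\[
\Phi(\nu,\mu)=\sum_i\Big(\E_{\nu_i,\mu_{-i}}x_i^--\int C_i(\cdot,\mu)\,d\nu_i+\int C_i(\cdot,\mu)\,d\mu_i\Big)-1 .
\]
This is affine in $\nu$ and lower semicontinuous in $\mu$, and $\Phi(\mu,\mu)\le0$. Under these conditions, Ky Fan's minimax inequality~\cite{Fan} gives $\mu$ with $\Phi(\nu,\mu)\le0$ for all $\nu$.

Let $u_i$ be miner $i$'s utility under $\mu$, and let $v_i$ be the supremum of its utility over all deviations. Investments above $1$ are unprofitable, and the others can be raised by an arbitrarily small $\eta$. So the inequality for $\Phi$ gives $\sum_iv_i\le\sum_iu_i+\Pr(Q=0)$. Replacing a zero investment by a tiny one shows that $v_i\ge u_i+\Pr(Q=0)$. Since $n\ge2$, we conclude that $\Pr(Q=0)=0$ and $v_i=u_i$ for all $i$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ideal}(b)}\label{app:identical}

Let all costs be $1$. Consider any sequence of values $n\to\infty$, together with numbers $\omega\le n^{-1/2}$ such that $n\omega\to\infty$. We show that eventually there is a symmetric equilibrium with $p\le3\omega$. This suffices. Indeed, let $p_n$ be the infimum of $p$ over symmetric equilibria, which exist by Lemma~\ref{lem:exist}. If $np_n\to\infty$ along some sequence, then $\omega=\min(n^{-1/2},p_n/4)$ gives a contradiction.

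We impose a tax that makes attacks rare, and then show that the tax is zero. Let $\theta=n^{-1/5}$. For a common strategy $\mu$, define
\[
V(\mu)=n\int(a-\theta)_+\,d\mu(a),\qquad \Lambda(\mu)=\frac{n}{\omega^2}(V(\mu)-\omega)_+,\qquad C(a,\mu)=a+\Lambda(\mu)(a-\theta)_+ .
\]
Let $\mu$ be a symmetric equilibrium given by Lemma~\ref{lem:exist}. Each miner's utility after tax lies in $[0,1/n]$. In particular its expected tax $\Lambda V/n$ is at most one, so $V\le2\omega$. We continue to write $U_j$ and $u_j$ for utilities before tax. These are nonnegative on the investments used, and they satisfy~\eqref{eq:adm} because the tax is convex.

\emph{The sequence is polarized.} We have $q_j\le1$, $\E Q\le1$, and $\Var Q\le n\E q_j^2\le\theta+V\to0$. The probability that any investment exceeds $2\theta$ is at most $V/\theta\to0$. Suppose that $\E Q\le1-\eta$ along a subsequence, for some fixed $\eta>0$, and consider the untaxed investment $\theta$.
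\begin{itemize}
\item If $\E Q\ge1/4$, then with probability $1-o(1)$ no rival has a majority. The expected reward is at least $(1-o(1))\theta/(1-\eta)$.
\item Suppose that $\E Q<1/4$. If no rival exceeds $2\theta$, then a rival can have a majority only if exactly one rival exceeds $\theta$. A binomial variable with at least two trials equals one with probability at most $1/2$. So the expected reward is at least $(2-o(1))\theta$.
\end{itemize}
In both cases the utility is $\Omega(\theta)$, which exceeds $1/n$. Hence $\E Q\to1$, and $Q_{-j}\to1$ in probability. As in Step 4 of Lemma~\ref{lem:polar}, every investment used is small or large. Finally, $\pi(1-\delta-\theta)\le V\le2\omega$. So the sequence is polarized and admissible, with $N$ the set of all miners.

\emph{The tax is zero.} The bound~\eqref{eq:rate} holds in any polarized sequence, and here $\E B_{-j}=1-\varepsilon$. Apply it to the untaxed investment $z=n^{-1/2}$, whose utility is at most $1/n$:
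\[
\frac{(1-\pi)(1-\xi)^2}{1-\varepsilon+n^{-1/2}}\le1+n^{-1/2}.
\]
Since $\pi=O(\omega)$ and $\xi=O(\varepsilon^4)$, we get $\varepsilon=O(n^{-1/2})=o(\theta)$. By Lemma~\ref{lem:tail}(b), all small investments used are below $\theta$, so $V\le\pi$.

Suppose that $\Lambda>0$ along a subsequence. Then $\pi\ge V>\omega$, so $1/n=o(\varepsilon)$. Lemma~\ref{lem:block} gives an investment $z\le2\varepsilon<\theta$, which is untaxed, with $U_j(z)>u_j$. Since $u_j$ is at least the equilibrium utility after tax, this is a contradiction.

So eventually $\Lambda=0$, and $\mu$ is an equilibrium of the original game. A majority requires either a large investment or $Y<3/4$. Therefore $p\le\pi+\xi\le(2+o(1))\omega+O(n^{-2})\le3\omega$. \qed

\end{document}
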